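# A Sharp Duality-Gap Bound and the Smoothness of Convex Sets with Barrier Parameter One

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interior-point algorithms of Herzel and Todd work over a convex set that has a self-concordant barrier with parameter $K^2\ge 1$. Both rest on an estimate of the duality gap at points $\beta$-close to the central trajectory. We show that the best such estimate is $\mu(K+1-\sqrt{1-\beta})^2$ for $0\le\beta\le1$, and we ask which sets allow the least value $K=1$. An unbounded set does so only if it is a paraboloid or a half-line. A bounded one need not be an ellipsoid, but its boundary must be of class $C^{2,2/3}$. This exponent is sharp: in each dimension $n\ge2$, all sets sufficiently close to a ball in the $C^{2,\alpha}$ norm allow $K=1$ if and only if $\alpha>2/3$.

## 1 Introduction

Our purpose is to find the limits of the duality-gap estimate on which Herzel and Todd [1] base their two algorithms. Their problem is

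$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\in C\},$$

where $C$ carries a self-concordant barrier with parameter $K^2$ and need not be a cone. At a point $\beta$-close to the central point $x(\mu)$, with $\beta\le1/9$, their Theorem 7.1 bounds the gap by $\mu K^2/(1-3\beta)$. This estimate fixes the accuracy of their path-following method, and also the lower-bound update and the weight in their potential-reduction method. It can be improved through the dependence on $\beta$, or through the choice of barrier.

The first question has a short answer. The best bound is $\mu(K+1-\sqrt{1-\beta})^2$, and it holds for all $\beta\le1$. This also improves Nesterov's bound $\mu\,(K^2+\beta(K+\beta)/(1-\beta))$ on the objective error ([6], Theorem 4.2.7), which diverges as $\beta\to1$.

The second question is our main concern. The gap on the central trajectory can never be guaranteed to be less than $\mu$, and it can be guaranteed to be at most $\mu$ exactly when $K=1$. Ellipsoids and paraboloids have such barriers [8]. We prove that no other unbounded set does. For bounded sets the answer depends on a fractional degree of smoothness. The boundary must be of class $C^{2,2/3}$, while every set close enough to a ball in $C^{2,\alpha}$ with $\alpha>2/3$ has a barrier with $K=1$. For example, when $n\ge2$, the set

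$$\{x\in\mathbb R^n:\ |x|^2+\epsilon|x_1|^q\le1\}$$

has such a barrier if $q>8/3$ and $\epsilon>0$ is small. If $2<q<8/3$, it has none for any $\epsilon>0$. We do not obtain a global description of all bounded sets with $K=1$, and our results affect the constants in [1] rather than the order of its iteration bounds.

The lower bound $K\ge1$ and the stronger bounds at corners are due to Nesterov and Nemirovsky [8]. Conditions such as Jarre's [4] give self-concordant barriers for nearly quadratic constraints, with some loss in the constant. We know of no earlier example, for $n\ge2$, of a set with $K=1$ that is not a quadric. For logarithmically homogeneous barriers on cones, lower bounds have been derived from the shape of the boundary by Hildebrand [2], by Zhang, Fu and Dai [11], and by Pirau and Hildebrand [9]. In that setting the least parameter, two, is rigid: Theorem 1.5 of [3] then forces the compact sections of the cone to be ellipsoids. The threshold found here therefore belongs to the non-conic format of [1].

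Section 2 fixes notation and introduces the gap constant, and Section 3 proves the sharp gap bound. Section 4 expresses the condition $K=1$ through the function $e^{-f}$ and treats unbounded sets. Sections 5 and 6 derive the necessary smoothness for bounded sets. Section 7 constructs the barriers and shows that the exponent is exact.

## 2 The Gap Constant

We use the notation of [1]. A function $f$ has domain $\mathcal D_f$, gradient $g_x$ and Hessian $H_x$, and

$$\|v\|_x:=(v^TH_xv)^{1/2},\qquad \|v\|_x^*:=(v^TH_x^{-1}v)^{1/2}.$$

The Euclidean norm is $|\cdot|$. The set $\mathcal S_1$ consists of the $C^3$ functions on open convex domains that have positive definite Hessian, diverge at the boundary, and satisfy $|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3$. Its subset $\mathcal S_1(K)$ is defined by the condition $\|g_x\|_x^*\le K$ for all $x$. We write $C$ for the closure of $\mathcal D_f$ and $\delta^*$ for the support function of $C$.

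We need Theorem 2.1 and Proposition 3.2 of [1]. For $f\in\mathcal S_1$ they give

$$\|y-x\|_x<1\ \Longrightarrow\ y\in\mathcal D_f\ \text{ and }\ \|v\|_y\le\frac{\|v\|_x}{1-\|y-x\|_x},\tag{2.1}$$

$$f\in\mathcal S_1(K),\ y\in C\ \Longrightarrow\ g_x^T(y-x)\le K^2.\tag{2.2}$$

If $\phi(t):=f(x+tv)$, self-concordance says that $(\phi'')^{-1/2}$ has Lipschitz constant one. When $\|v\|_x=1$ and $t\ge0$, it follows that $\phi''(t)\ge(1+t)^{-2}$, and so

$$\phi'(t)\ge\phi'(0)+1-\frac1{1+t}.\tag{2.3}$$

**Definition 2.1** *The gap constant of $f\in\mathcal S_1$ is*

$$\Gamma(f):=\sup\{g_x^T(y-x):\ x\in\mathcal D_f,\ y\in C\}.$$

*A convex set has parameter one if it is the closure of the domain of some $f\in\mathcal S_1(1)$.*

On the central trajectory the dual slack is $s=-\mu g_x$, and the duality gap is $x^Ts+\delta^*(-s)$. Thus $\mu\Gamma(f)$ is the best bound on this quantity that is valid at every $x$. Functions with finite $\Gamma$ are studied by Nesterov [7] under the name *set-limited*.

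**Lemma 2.1** *If $\Gamma(f)<\infty$ and $e$ is a recession direction of $C$, then $-g_x^Te\ge\|e\|_x$ for all $x\in\mathcal D_f$. In particular, $C$ contains no line.*

**Proof.** Take $v:=e/\|e\|_x$. Since $(T-t)\phi'(t)\le\Gamma(f)$ for all $T>t$, we have $\phi'\le0$. Now let $t\to\infty$ in (2.3). □

The next result identifies the least possible gap constant.

**Proposition 2.1** *Every $f\in\mathcal S_1$ satisfies $\|g_x\|_x^*\le\Gamma(f)$ and $\Gamma(f)\ge1$. Moreover, $\Gamma(f)=1$ if and only if $f\in\mathcal S_1(1)$.*

**Proof.** The first inequality follows by letting $y$ range over the ellipsoid in (2.1). For the second we may assume that $\Gamma(f)$ is finite, so that some half-line $x+tv$ meets the boundary, say at $t=r$. By (2.1), $\phi''(t)\ge(r-t)^{-2}$. Hence $\Gamma(f)\ge(r-t)\phi'(t)\ge1-o(1)$ as $t\to r$. The last statement follows from these two inequalities and (2.2). □

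The same sets are extremal when ordinary sign constraints are also present.

**Corollary 2.1** *Let $C=D\times\mathbb R^k_+$, with $D$ of positive dimension. Every $f\in\mathcal S_1$ with domain $\operatorname{int}C$ has $\Gamma(f)\ge k+1$. Such a function exists in $\mathcal S_1(\sqrt{k+1})$ if and only if $D$ has parameter one.*

**Proof.** Assume that $\Gamma(f)$ is finite. Lemma 2.1 and (2.1) give $-t_i\,\partial f/\partial t_i\ge1$ at every point $(x,t)$. Comparing with the points $(y,0)$, we get $\Gamma(f)\ge k+\Gamma(f(\cdot,t))$. Proposition 2.1 and (2.2) now give the inequality and the necessity. For the sufficiency, add $-\sum_i\log t_i$ to a barrier for $D$. □

## 3 A Sharp Bound on the Duality Gap

We first locate $C$ from the data at a single point. The case $p=0$ of the following lemma is the familiar outer ellipsoid of radius $K^2+2K$ [6]. Hildebrand ([3], Remark 3.5) notes that outer approximations around other points can be found by optimal control.

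**Lemma 3.1** *Let $f\in\mathcal S_1(K)$, $x\in\mathcal D_f$ and $y\in C\setminus\{x\}$. Set $r:=\|y-x\|_x$ and $p:=g_x^T(y-x)/r$. Then*

$$(1+p)(1+r)\le(1+K)^2.$$

**Proof.** Put $P:=1+p$ and $R:=1+r$. The claim is clear if $PR\le1$. It is also clear if $R<P$, because $p\le K$. In the remaining case, (2.2) and (2.3) give

$$(R-w)(P-1/w)\le K^2\qquad(1\le w<R).$$

We may take $w:=\sqrt{R/P}$, and the left side becomes $(\sqrt{PR}-1)^2$. □

**Theorem 3.1** *Let $f\in\mathcal S_1(K)$, $x\in\mathcal D_f$, $\mu>0$ and $s/\mu=-g_x+h$, where $\|h\|_x^*\le\beta\le1$. Then*

$$x^Ts+\delta^*(-s)\le\mu\left(K+1-\sqrt{1-\beta}\right)^2.\tag{3.1}$$

*For each $K\ge1$ and $\beta\in[0,1]$, no smaller bound holds for all $f\in\mathcal S_1(K)$.*

**Proof.** Let $\xi:=\sqrt{1-\beta}$. The left side of (3.1) is $\mu\sup_{y\in C}(g_x-h)^T(y-x)$. In the notation of the lemma,

$$(g_x-h)^T(y-x)\le(P-\xi^2)(R-1)=(\sqrt{PR}-\xi)^2-(\sqrt P-\xi\sqrt R)^2,$$

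where we may assume $P>\xi^2$, since otherwise the middle expression is nonpositive. Then $\xi\le\sqrt{PR}\le K+1$, and (3.1) follows.

For sharpness it suffices to treat $\beta<1$. Put $R:=(K+1)/\xi$ and define $f$ on $(0,R)$ by

$$f'(x):=\begin{cases}\xi(K+1)-1/x,&x\le1/\xi,\\ K^2/(R-x),&x\ge1/\xi.\end{cases}$$

This function is $C^2$, and $\chi:=(f'')^{-1/2}=\min\{x,(R-x)/K\}$. At $x=1$ with $h=-\beta$, equality holds in (3.1).

To obtain a $C^3$ function, round off the corner of $\chi$ on a short interval, keeping $\chi$ concave. Redefine $f'$ by $f''=\chi^{-2}$, leaving it unchanged near $R$. Since $-1/K\le\chi'\le1$, we have $f\in\mathcal S_1$. The function $K/\chi-f'$ is nonincreasing and vanishes near $R$. The function $1/\chi+f'$ is nondecreasing and is positive near $0$. Hence $-1<\chi f'\le K$, so $f\in\mathcal S_1(K)$. As the interval shrinks, the gap tends to the right side of (3.1). □

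If we take $c=s$ and no equality constraints in this example, the gap is the true objective error. So (3.1) is sharp for that error too. In Theorem 8.1(iii) and Algorithm B of [1], the constant $3K^2/2$ can now be replaced by $(K+1-\sqrt{8/9})^2<(K+0.06)^2$.

## 4 Barriers of Parameter One: the Set $\mathcal S_1(1)$

We now turn to the choice of barrier, and work with $u:=e^{-f}$. Given a point $x$ and a direction $h\ne0$, primes denote derivatives of $t\mapsto u(x+th)$ at $t=0$. We also put

$$V:=(u'^2-uu'')^{1/2}.$$

**Lemma 4.1** *(i) If $f\in\mathcal S_1(1)$, then $u$ is concave and, at all points and in all directions,*

$$u'u'''\le\tfrac34u''^2.\tag{4.1}$$

*(ii) Let $u$ be a positive $C^3$ function on an open convex set, with negative definite Hessian, that tends to zero at the boundary. Then $-\log u\in\mathcal S_1(1)$ provided that*

$$-u'''\le\frac{3u''^2}{4V}\ \text{ when }u'\le0,\qquad -u'''\le\frac{2V^3}{u^2}\ \text{ when }u'>0.\tag{4.2}$$

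**Proof.** Let $a:=g_x^Th=-u'/u$ and $N:=\|h\|_x=V/u$. Then $N^2-a^2=-u''/u$, so the condition $\|g_x\|^*_x\le1$ is the concavity of $u$. Also

$$-u'''/u=\nabla^3f(x)[h,h,h]-3aN^2+a^3.$$

Self-concordance is therefore equivalent to

$$-u'''\le u\,(N-a)^2(2N+a)\qquad\text{for all }x,h.\tag{4.3}$$

When $0\le a\le N$, the right side equals

$$\frac{u''^2}{u}\cdot\frac{2N+a}{(N+a)^2}.$$

The last factor decreases in both variables, so it lies between $3/(4N)$ and $3/(4a)$. This gives (4.1) when $u'<0$, and hence always, since both sides of (4.1) are even in $h$. It also shows that the first condition in (4.2) implies (4.3). When $-N\le a<0$, the right side of (4.3) is at least $2uN^3=2V^3/u^2$. □

Since $V^2\ge u|u''|$, both conditions in (4.2) hold if $|u'''|\le3u''^2/(4V)$. This already gives an example in every dimension.

**Example 4.1** Let $u(x):=1-|x|^2-x_1^3/20$, which is negative on the sphere $|x|=1.03$. At points inside this sphere where $u>0$, and for unit directions, we have $u''\le-1.6$, $V\le3$ and $|u'''|\le0.3$. Hence $-\log u\in\mathcal S_1(1)$ on that domain. For $n\ge2$ the domain is not an ellipsoid.

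Unbounded sets leave no such freedom.

**Theorem 4.1** *An unbounded set has parameter one if and only if it is affinely equivalent to $\{(z,y)\in\mathbb R^{n-1}\times\mathbb R:\ y\ge|z|^2\}$.*

**Proof.** The function $u=y-|z|^2$ is concave and satisfies (4.3), which gives the sufficiency.

Conversely, let $f\in\mathcal S_1(1)$ and let $e\neq0$ be a recession direction. Lemma 2.1 gives $-g_x^Te=\|e\|_x$, so $u'>0$ and $u''=0$ in the direction $e$. As $\nabla^2u$ is negative semidefinite, $\nabla^2u\,e=0$. Thus $\nabla u^Te$ is a positive constant, and $u=y-\psi(z)$ in suitable coordinates.

Adding a multiple of $e$ to a direction $h$ changes $u'$ arbitrarily, but leaves $u''$ and $u'''$ unchanged. So (4.1) forces $\nabla^3\psi=0$. The quadratic $\psi$ is strictly convex because $H_x$ is positive definite. Finally, $u$ is positive on $\mathcal D_f$ and vanishes on its boundary, so $\mathcal D_f$ is the whole connected set $\{y>\psi(z)\}$. □

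In particular, the epigraph of a convex objective function has parameter one only if the function is quadratic.

## 5 A Bound on the Second Derivative

In this section and the next, $f\in\mathcal S_1(1)$ has a bounded domain. No smoothness of the boundary is assumed. We first show that (4.1) controls $\nabla^2u$ all the way to the boundary.

**Proposition 5.1** *Normalize $f$ and the coordinates so that $f$ is minimized at $0$, $f(0)=0$ and $H_0=I$. There is an absolute constant $c_0$ such that $\|\nabla^2u\|\le c_0$ on $\mathcal D_f$. Moreover, $\nabla u(x)^Tx\le-|x|/6$ whenever $|x|\ge1/2$.*

**Proof.** All implied constants in this proof are absolute. By (2.1) and Lemma 3.1, $C$ lies between the balls of radii $1$ and $3$ about the origin. For $|x|\le1/2$ we have $0\preceq-\nabla^2u\preceq uH_x\preceq4I$.

Fix a unit vector $v$ and let $U(t):=u(tv)$ on its domain $[0,T)$, where $1\le T\le3$. Concavity gives $U(1/2)\ge1/2$ and $|U'(1/2)|\le2$. With (2.3), it also gives

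$$U'(t)\le U'(1/2)\le-1/6\qquad(t\ge1/2),$$

which is the second claim.

Inequality (4.1) says that $(-U')^{1/4}$ is concave. This function vanishes at $0$, so its ratio to $t$ is nonincreasing. On $[1/2,T)$ we therefore have

$$|U'|\le2(2t)^4=O(1),\qquad |U''|\le4|U'|/t=O(1).$$

By (4.1), $U'''$ is bounded below there. Its integral over any subinterval is bounded, so

$$\int_{1/2}^T|U'''|\,dt=O(1).\tag{5.1}$$

Next, $0\le u(y)\le u(x)+\nabla u(x)^T(y-x)$ whenever $|y|<1$. At $x=tv$ this yields $|\nabla u(x)|\le1+3|U'(t)|=O(1)$.

Now fix another unit vector $d$, and put $M(t):=1-d^T\nabla^2u(tv)\,d\ge1$. At the point $tv$, with $t\ge1/2$, consider the two directions

$$h_\pm:=\lambda v\pm d,\qquad\lambda:=\lambda_0\sqrt{M(t)}.$$

If the absolute constant $\lambda_0$ is large enough, then $u'\le-\lambda/12$ in both directions. Since $\nabla^2u$ is semidefinite, $|u''|\le2\lambda^2|U''|+2M=O(M)$ in both. Hence (4.1) gives $-u'''\le O(M^2/\lambda)$ for $h_+$ and for $h_-$. Adding the two inequalities, we get

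$$-2\lambda^3U'''+6\lambda M'\le O(M^2/\lambda).$$

Thus $M'\le O(1+|U'''|)\,M$. Since $M(1/2)\le5$, it follows from (5.1) that $M=O(1)$. □

It follows that $\nabla u$ extends to a Lipschitz map on $C$. At a boundary point $x$ we have, for all $y\in C$,

$$u(y)\ge\nabla u(x)^T(y-x)-\tfrac{c_0}2|y-x|^2.$$

The right side is positive on an open ball of radius at least $1/(6c_0)$. This ball contains no boundary point of $C$, and it contains $(1-t)x$ for small $t>0$, so it lies in $C$. In particular, $\nabla u(x)$ gives the unique inner normal direction at $x$.

## 6 Smoothness of the Boundary

Near a given boundary point, choose any affine coordinates $(z,y)$ in which $C=\{y\ge\psi(z)\}$ locally and $\partial u/\partial y>0$. Implied constants may now depend on $f$ and on the neighborhood. By Section 5, the function

$$\rho(z):=\frac{\partial u}{\partial y}(z,\psi(z))$$

is Lipschitz and bounded away from zero, and $\nabla\psi=-\nabla_zu/\rho$ is Lipschitz. For small $\tau\ge0$,

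$$u(z,\psi(z)+\tau)=\rho(z)\tau+\theta(z,\tau),\qquad\theta(z,\tau)=O(\tau^2).\tag{6.1}$$

We restrict $z$ to a line and treat it as a real variable. The $O(\cdot)$ estimates are uniform in the line. Write $\Delta_\ell F(z):=F(z+\ell)-F(z)$.

The idea is to apply (4.1) on a segment of length about $\ell$ that makes a small angle $m$ with the boundary. This bounds a third difference of $u$ from above by $O(\ell^3/m)$. Passing from $u$ to $\psi$ by (6.1) costs $O(m^2\ell^2)$. The two terms balance at $m\approx\ell^{1/3}$, where both have order $\ell^{8/3}$.

**Lemma 6.1** *There is a constant $c_1$ with the following property. For each $\Lambda>0$, all sufficiently small $\ell>0$, and $\sigma\in\{0,\ell^{4/3}\}$,*

$$\sigma\Delta_\ell^3\rho(z)+3\Lambda\ell^{4/3}\Delta_\ell^2\rho(z+\ell)-\rho(z)\Delta_\ell^3\psi(z)+E\le c_1\left(\frac{\ell^{8/3}}\Lambda+\ell^3\right),\tag{6.2}$$

*where*

$$E:=\sum_{j=0}^3(-1)^{3-j}\binom3j\theta(z+j\ell,\tau_j),\qquad 0\le\tau_j=\sigma+j\Lambda\ell^{4/3}+O(\ell^2).$$

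**Proof.** Put $m:=\Lambda\ell^{1/3}$ and

$$U(t):=u\big(z+t,\ \psi(z)+t\psi'(z)+\sigma+mt\big),\qquad0\le t\le3\ell.$$

The height of this point above the boundary is $\sigma+mt-R(t)$, where

$$R(t):=\psi(z+t)-\psi(z)-t\psi'(z)=O(t^2).$$

For small $\ell$ the height is positive when $t>0$. Let $\tau_j$ be its value at $t=j\ell$.

Since $\nabla u$ is Lipschitz, $U'=\rho(z)m+O(\ell)\ge\rho(z)m/2$ and $U''=O(1)$. By (4.1), $U'''\le O(1/m)$, and so $\Delta_\ell^3U(0)\le O(\ell^3/m)$. On the other hand, (6.1) gives, at $t=j\ell$,

$$U(t)=(\sigma+mt)\rho(z+t)-\rho(z)R(t)+\theta(z+t,\tau_j)+O(\ell^3).$$

The third difference of the right side is the left side of (6.2), up to $O(\ell^3)$. □

The lemma involves $\rho$, which is so far only known to be Lipschitz. The two values of $\sigma$ allow us to improve the regularity of $\rho$ first.

**Theorem 6.1** *The boundary of a bounded set with parameter one is a hypersurface of class $C^{2,2/3}$.*

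**Proof.** Take $\Lambda:=1/24$, so that $E=O(\ell^{8/3})$. Apply Lemma 6.1 at $z$, and apply it again at $z+3\ell$ with the orientation of the line reversed. Reversal changes the sign of the third differences, and $(\rho(z+3\ell)-\rho(z))\Delta_\ell^3\psi(z)=O(\ell^3)$. Therefore

$$\left|\sigma\Delta_\ell^3\rho(z)-\rho(z)\Delta_\ell^3\psi(z)\right|\le\frac{\ell^{4/3}}8\max_{j=0,1}|\Delta_\ell^2\rho(z+j\ell)|+O(\ell^{8/3}).\tag{6.3}$$

Comparing the two values of $\sigma$, we find

$$|\Delta_\ell^3\rho(z)|\le\frac14\max_{j=0,1}|\Delta_\ell^2\rho(z+j\ell)|+O(\ell^{4/3}).\tag{6.4}$$

We now double the step, as in Marchaud's inequality. Fix $z$, and put

$$a_j:=\Delta_\ell^2\rho(z+j\ell),\qquad B(\ell):=\max\{|a_0|,|a_1|,|a_2|\}.$$

By (6.4), consecutive $a_j$ differ by at most $B(\ell)/4+O(\ell^{4/3})$. Each $a_j$ is then within that distance of

$$\tfrac14(a_0+2a_1+a_2)=\tfrac14\Delta_{2\ell}^2\rho(z).$$

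Hence $B(\ell)\le\frac14B(2\ell)+\frac14B(\ell)+O(\ell^{4/3})$, that is,

$$B(\ell)\le\tfrac13B(2\ell)+O(\ell^{4/3}).$$

Since $2^{4/3}<3$, iterating up to a fixed step size gives $B(\ell)=O(\ell^{4/3})$. Now (6.3) with $\sigma=0$ yields

$$\Delta_\ell^3\psi(z)=O(\ell^{8/3}),\tag{6.5}$$

uniformly in the point and the direction.

A bounded continuous function on $\mathbb R^{n-1}$ whose third differences satisfy (6.5) belongs to $C^{2,2/3}$ ([10], Sections 2.5.7 and 2.5.12). Multiplying $\psi$ by a smooth cutoff preserves (6.5), because $\nabla\psi$ is Lipschitz. So $\psi$ is locally of this class. □

On average slightly more is true, and this will decide the borderline case.

**Proposition 6.1** *On each compact interval $I$ of a line in the neighborhood,*

$$\int_I|\Delta_\ell^3\psi|\,dz=o(\ell^{8/3})\qquad(\ell\to0).$$

**Proof.** On each vertical line, $\partial^2u/\partial y^2$ is bounded, and $\partial^3u/\partial y^3$ is bounded above by (4.1). So the second derivative has a limit at the boundary. Consequently $\theta(z,\tau)/\tau^2$ converges, boundedly and for every $z$, to a function $\theta_0(z)$ as $\tau\downarrow0$.

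Fix $\Lambda$ and take $\sigma=0$. By dominated convergence and the continuity of translation in $L^1$, the functions $\ell^{-8/3}\theta(z+j\ell,\tau_j)$ tend to $j^2\Lambda^2\theta_0(z)$ in $L^1(I)$. The third difference of $j^2$ vanishes, so $\ell^{-8/3}E\to0$ in $L^1(I)$.

Put

$$X:=-\ell^{-8/3}\rho(z)\Delta_\ell^3\psi(z),\qquad Z:=3\ell^{-4/3}\Delta_\ell^2\rho(z+\ell).$$

For bounded $F$ we have $\int_I\Delta_\ell F=O(\ell\sup|F|)$. Apply this with $F=\Delta_\ell\rho$ and with $F=\rho\Delta_\ell^2\psi$, noting that $\rho\Delta_\ell^3\psi=\Delta_\ell(\rho\Delta_\ell^2\psi)+O(\ell^3)$. It shows that the integrals of $X$ and $Z$ over $I$ tend to zero.

By (6.2), the positive part of $X+\Lambda Z$ has integral at most $c_1|I|/\Lambda+o(1)$. Hence

$$\int_I|X+\Lambda Z|\le2c_1|I|/\Lambda+o(1).$$

Since $X=2(X+\Lambda Z)-(X+2\Lambda Z)$, we get $\limsup\int_I|X|\le5c_1|I|/\Lambda$. Now let $\Lambda\to\infty$. □

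If these conditions fail, the value one cannot even be approached.

**Corollary 6.1** *Let $C$ be a compact convex set with nonempty interior that violates the conclusion of Theorem 6.1 or of Proposition 6.1. Then there is $\epsilon_C>0$ such that $\Gamma(f)\ge1+\epsilon_C$ for every $f\in\mathcal S_1$ with domain $\operatorname{int}C$. In particular, $K^2\ge1+\epsilon_C$ for every barrier on $C$.*

**Proof.** Suppose that $\Gamma(f_j)\to1$. By Proposition 2.1, $f_j\in\mathcal S_1(K_j)$ with $K_j\to1$. The Hessians are uniformly bounded below by (2.1). They are bounded above on compact subsets by Lemma 3.1, applied to whichever of two opposite directions has $p\ge0$. The first and third derivatives are then locally bounded too.

After we add constants, a subsequence converges locally in $C^2$ to a function $f$ with locally Lipschitz, positive definite Hessian. The limit satisfies $\|g_x\|_x^*\le1$, (2.1) and Lemma 3.1, and $(\phi'')^{-1/2}$ has Lipschitz constant one on every line. By (2.1), $f$ diverges along every segment that runs to the boundary. By convexity, it diverges at the boundary.

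Thus (4.1) holds almost everywhere on every line. It also holds in all directions at each point where the Hessian is differentiable, which by Rademacher's theorem is almost every point of almost every ray from the minimizer. The estimate of $M$ in Proposition 5.1 is valid on those rays and extends by continuity. Every other use of (4.1) was along a single line. So Theorem 6.1 and Proposition 6.1 apply to $C$, a contradiction. □

## 7 A Barrier for Sets Close to a Ball

For a function $\omega$ on $\mathbb R^n$, let

$$C_\omega:=\{x:\ |x|^2+\omega(x)\le1\}.$$

This set is convex and compact when $\|\omega\|_{C^2}$ is small. If $\omega$ is only of class $C^{2,\alpha}$, we smooth it at scale $\tau^{3/4}$ at depth $\tau$, which is the scaling found in Section 6. The implicit definition of $\tau$ below follows Lieberman's regularized distance [5], with a different smoothing scale. The resulting third derivatives can be unbounded, and we absorb them by using the fact that (4.2) is one-sided.

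**Theorem 7.1** *For each $n$ and each $\alpha\in(2/3,1]$ there is $\epsilon>0$ such that $C_\omega$ has parameter one whenever $\|\omega\|_{C^{2,\alpha}}\le\epsilon$.*

**Proof.** Put $\eta:=3\alpha/4-1/2\in(0,1/4]$. Implied constants in this proof depend only on $n$.

Choose a smooth compactly supported kernel with integral one and with vanishing moments of orders one and two. For $0<\tau\le2$, let $w(\cdot,\tau)$ be the convolution of $\omega$ with this kernel at scale $\tau^{3/4}$, and let $w(\cdot,0):=\omega$. Then $\nabla_x^iw=O(\epsilon)$ for $i\le2$. The convolution fixes quadratic polynomials. Subtracting the Taylor polynomial of $\omega$ at $x$ and differentiating the kernel therefore gives

$$\nabla_x^i\partial_\tau^jw=O\big(\epsilon\,\tau^{2+\eta-3i/4-j}\big)\qquad(i+j\le3,\ \text{with }j\ge1\text{ or }i=3).\tag{7.1}$$

In particular, $w_\tau=O(\epsilon)$. For small $\epsilon$, the equation

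$$\tau+|x|^2+w(x,\tau)=1\tag{7.2}$$

thus defines a smooth function $\tau(x)\in(0,2)$ on $\operatorname{int}C_\omega$ that tends to zero at the boundary.

Differentiate (7.2) along a unit direction. Write $m:=\tau'$, and let a subscript $x$ denote a partial derivative in that direction. The first derivative shows that $m=O(1)$. The next two give

$$(1+w_\tau)\tau''=-2-w_{xx}-2mw_{x\tau}-m^2w_{\tau\tau},$$

$$(1+w_\tau)\tau'''=-w_{xxx}-3mw_{xx\tau}-3m^2w_{x\tau\tau}-m^3w_{\tau\tau\tau}-3\tau''(w_{x\tau}+mw_{\tau\tau}).$$

By (7.1), the first four terms on the right of the last equation total $O(\epsilon\tau^{2+\eta}(\tau^{-3/4}+|m|/\tau)^3)$, and the remaining term is $O(\epsilon)$. Hence

$$\tau''=-2+O(\epsilon),\qquad\tau'''=O(\epsilon)\big(\tau^{\eta-1/4}+|m|^3\tau^{\eta-1}\big).$$

Now define

$$u:=\tau-\kappa\tau^{2+\eta},$$

where we choose $\kappa>0$ small, and then $\epsilon$ small compared with $\kappa\eta$. We have $u=(1+O(\kappa))\tau$, $u'=(1+O(\kappa))m$ and $u''=-2+O(\kappa)$. Thus $u$ has negative definite Hessian, and $V$ is within constant factors of $|m|+\tau^{1/2}$. Moreover,

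$$-u'''=\kappa\eta(1+\eta)(2+\eta)\,m^3\tau^{\eta-1}+O(\kappa)+O(\epsilon)\big(\tau^{\eta-1/4}+|m|^3\tau^{\eta-1}\big).\tag{7.3}$$

We check (4.2) in three cases.

- If $m\le-\tau^{1/4}$, then $\tau^{\eta-1/4}\le|m|^3\tau^{\eta-1}$. The first term in (7.3) is negative and absorbs the last, so $-u'''\le O(\kappa)$. Also $V=O(1)$.
- If $-\tau^{1/4}<m\le0$, then $-u'''\le O(\kappa\tau^{-1/4})$ and $V=O(\tau^{1/4})$.
- If $m>0$, then $-u'''\le O(\kappa)(\tau^{-1/4}+m^3/\tau)$, while $V^3/u^2$ is at least a constant times $\tau^{-1/2}+m^3/\tau^2$.

In each case (4.2) holds once $\kappa$ is small enough. Lemma 4.1 gives $-\log u\in\mathcal S_1(1)$. □

Together with Section 6, this determines the threshold exactly.

**Theorem 7.2** *Let $n\ge2$ and $0<\alpha\le1$. The set $C_\omega$ has parameter one for all $\omega$ of sufficiently small $C^{2,\alpha}$ norm if and only if $\alpha>2/3$.*

**Proof.** It remains to give a counterexample for $\alpha=2/3$, which then serves for all smaller $\alpha$. Let

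$$\omega(x):=\epsilon W(x_1),\qquad W(z):=\sum_{j\ge0}2^{-8j/3}\cos(2^jz).$$

Here $W''$ is a Weierstrass function of Hölder class $2/3$, so $\|\omega\|_{C^{2,2/3}}=O(\epsilon)$.

Suppose that $C_\omega$ has parameter one for some small $\epsilon>0$. In the $(x_1,x_n)$-plane its lower boundary near $x_1=0$ is a graph with $\psi(z)^2=1-z^2-\epsilon W(z)$. Since $\psi'$ is Lipschitz,

$$-\epsilon\Delta_\ell^3W=\Delta_\ell^3(\psi^2)=2\psi\Delta_\ell^3\psi+O(\ell^3).$$

Proposition 6.1 then gives $\int_I|\Delta_\ell^3W|=o(\ell^{8/3})$ on an interval $I$.

Take $\ell:=\pi2^{-k}$. The terms of $W$ with $j>k$ contribute nothing to $\Delta_\ell^3W$. The term $j=k$ contributes $-8\cdot2^{-8k/3}\cos(2^kz)$. The other terms contribute sinusoids of frequency at most $2^{k-1}$, with total amplitude at most $\sum_{j<k}2^{-8j/3}(2^j\ell)^3=O(\ell^{8/3})$. Integrating against $\cos(2^kz)$ gives

$$\int_I|\Delta_\ell^3W|\ge(4|I|-o(1))\,2^{-8k/3},$$

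a contradiction. □

By Corollary 6.1, the parameters of all barriers on such a set are bounded away from one. The example in the introduction follows from Theorem 6.1 when $2<q<8/3$. When $q>8/3$ it follows from Theorem 7.1, after $|x_1|^q$ is cut off outside $[-1,1]$.

Finally, closeness to a ball places no restriction on a small piece of a positively curved boundary.

**Corollary 7.1** *Let $S$ be a hypersurface of class $C^{2,\alpha}$, $2/3<\alpha\le1$, whose second fundamental form at a point $x$ is definite. Then, near $x$, $S$ coincides with the boundary of a bounded set with parameter one.*

**Proof.** After an affine change of coordinates, $S$ is locally a graph $y=\psi(z)$ that agrees with the unit sphere to second order at $z=0$. Multiply $1-|z|^2-\psi(z)^2$ by a smooth cutoff at scale $r$, and call the result $\omega$. For $2/3<\alpha'<\alpha$ we have $\|\omega\|_{C^{2,\alpha'}}=O(r^{\alpha-\alpha'})$. When $r$ is small, Theorem 7.1 applies to $C_\omega$, whose boundary agrees with $S$ near $x$. □
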